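\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{Noncomputable entropy in cubic Hamiltonian systems\\ with Gaussian initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the coarse-grained entropy of a classical Hamiltonian system can be computed. Kim built a smooth computable Hamiltonian and a special initial distribution whose information capacity has no recursive bound. We show that this already happens for a cubic polynomial Hamiltonian with integer coefficients and the standard Gaussian distribution, in a fixed large dimension. The flow is complete, and on every cubic grid of rational mesh the entropy and the information capacity are finite at all times and eventually exceed every recursive function. For a second cubic Hamiltonian, the entropy of the evolved standard Gaussian is a Martin-L\"of random number, hence noncomputable, at every rational time $t\ge1$. Neither phenomenon occurs in degree two. The Hamiltonians are linear in the momenta and are not bounded below.
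\end{abstract}

\section{Introduction}

The entropy of an ensemble measures how uncertain its state is at a given resolution \cite{Shannon,Jaynes}. A Hamiltonian flow preserves volume, but it draws a cell of phase space out across many other cells, and so the entropy seen at a fixed resolution changes with time. One might expect that this change can be calculated whenever the Hamiltonian and the initial ensemble are given by simple formulas.

Computable analysis \cite{PourEl} makes such questions precise, and many negative answers are known in dynamics. Moore \cite{Moore} embedded Turing machines in the motion of a particle. Da Costa and Doria \cite{daCosta} carried Richardson's encoding of Diophantine equations \cite{Richardson} into classical mechanics. Polynomial differential equations can simulate Turing machines \cite{GCB,Cardona}, and the stability of their equilibria was recently proved undecidable \cite{Korda,Shevchenko}. Noncomputable numbers occur as topological entropies of subshifts \cite{Hertling} and as the location of a quantum phase transition \cite{Purcell}; both involve a limit of infinite time or size. At finite time, Rudolph et al.\ \cite[Theorem 4.33]{Rudolph} showed that one cannot decide whether a quantum Gaussian state evolved under a polynomial Hamiltonian has finite energy.

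The work closest to ours is that of Kim \cite{Kim}. It gives a smooth computable Hamiltonian on $\RR^6$ and a computable initial density for which the increase of information capacity is finite but has no recursive bound. Both are infinite sums of pulse functions, and a recursively enumerable nonrecursive set is written into the weights of the density. The conclusion concerns the sequence of values. It does not show that any one value is noncomputable.

In this article we replace the Hamiltonian by a cubic polynomial with integer coefficients and complete flow, and the density by the standard Gaussian. Theorem~\ref{growth} shows that the entropy and Kim's information capacity can stay finite and still eventually exceed any prescribed function computable from the halting problem, such as the busy beaver function. It holds for all densities between two fixed Gaussian bounds. Theorem~\ref{value} concerns the standard Gaussian itself. It realizes, up to constant factors at integer times, every lower semicomputable growth rate $f$ with $f(n+1)\ge2f(n)$ and $f(n)\ge e^{n^3}$, and it makes the entropy at each rational time $t\ge1$ an algorithmically random number. The degree three and the range of growth in Theorem~\ref{growth} are optimal (Theorem~\ref{optimal}). The dimension of our polynomial examples is fixed but large. For smooth computable Hamiltonians we obtain the same growth from the Gaussian with one degree of freedom (Theorem~\ref{plane}).

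Several ingredients come from earlier work. Pairing small probabilities with very strong hyperbolic stretching is Kim's idea, and a quantum version, controlled squeezing, is used in \cite{Rudolph}. Detecting integers by sines is due to Richardson. Single-fold representations, and their use to produce finite quantities with no recursive bound, are due to Matiyasevich \cite{Mat74}. Randomness is deduced by Solovay's domination argument \cite{Downey}. The new step is to test an exponential Diophantine equation with a quadratic vector field whose initial values are \emph{all} random, in such a way that each solution contributes a prescribed amount of entropy, up to constant factors.

\section{Entropy and information capacity}

Let $z=(q,p)\in\RR^{2d}$, and let $\Phi_t$ be the flow of $\dot q=\partial H/\partial p$, $\dot p=-\partial H/\partial q$. The flow is \emph{complete} if it is defined for all $z$ and all real $t$. Fix a rational mesh $h>0$. We divide phase space into cubes of side $h$ and write $[z]=\lfloor z/h\rfloor\in\ZZ^{2d}$ for the cell containing $z$. The Shannon entropy $-\sum_iP_i\log P_i$ of a discrete random variable is denoted by $\Ent$. Logarithms are natural.

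\begin{definition}
Let $Z$ have probability density $\rho$. The \emph{coarse-grained entropy} and the \emph{increase of information capacity} are
\[
S_\rho(t)=\Ent([\Phi_tZ]),\qquad I_\rho(t)=\Ent([\Phi_tZ]\mid[Z]).
\]
\end{definition}

In \cite{Kim} the initial density is first replaced by its average $\bar\rho$ over each cell. If $P_j$ is the initial probability of cell $j$, and $a_{ij}(t)$ is the fraction of that cell carried into cell $i$, then
\[
I_{\bar\rho}(t)=\sum_jP_j\Big(-\sum_ia_{ij}(t)\log a_{ij}(t)\Big),
\]
which is the quantity estimated there. When $S_\rho(0)$ is finite, the chain rule gives
\begin{equation}\label{SI}
S_\rho(t)-S_\rho(0)\le I_\rho(t)\le S_\rho(t).
\end{equation}

Let $\gamma_v$ be the density of independent centered Gaussian coordinates of variance $v$, and put $\gamma=\gamma_1$.

\begin{definition}
A density $\rho$ is \emph{nearly Gaussian} if $c\,\gamma_{2/3}\le\rho\le C\gamma_{3/2}$ for some $c,C>0$.
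\end{definition}

Both $\gamma$ and its cell average $\bar\gamma$ are nearly Gaussian, for every mesh. We will often use the concavity of entropy: conditioning does not increase it on average. We also need two standard bounds.

\begin{lemma}\label{entropy}
(a) A random point $Y$ of $\RR^{2d}$ satisfies $\Ent([Y])\le C\big(1+\EE\log(1+|Y|)\big)$, where $C$ depends only on $d$ and $h$.

(b) If a real random variable $Y$ has finite differential entropy $\Delta$, then $\Ent([Y])\ge\Delta-\log h$.
\end{lemma}

\begin{proof}
For (a), use Gibbs' inequality $-\sum P_i\log P_i\le-\sum P_i\log Q_i$ with $Q_i$ proportional to $(1+|i|)^{-2d-1}$. For (b), Jensen's inequality shows that cell $i$ contributes at most $-P_i\log(P_i/h)$ to $\Delta$.
\end{proof}

\section{Computability preliminaries}

Computable reals, sequences and functions are understood as in \cite{PourEl}, and $\NN=\{0,1,\dots\}$. For the following notions see \cite{Downey}.

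\begin{definition}
A number in $[0,\infty]$ is \emph{lower semicomputable} if it is the supremum of a computable sequence of rationals. A function $f$ on the integers is lower semicomputable if this holds for $f(n)$ uniformly in $n$.
\end{definition}

\begin{definition}
A function $f:\NN\to\NN$ is \emph{limit computable} if $f(n)=\lim_if_i(n)$ for a computable double sequence of natural numbers. By Shoenfield's limit lemma, these are the functions computable from the halting problem.
\end{definition}

A limit computable $f$ is bounded by $\max_if_i(n)$, which is finite and lower semicomputable. The busy beaver function is limit computable and eventually exceeds every recursive function.

\begin{definition}
A real number is \emph{Martin-L\"of random} if the first $i$ binary digits of its fractional part have prefix-free Kolmogorov complexity at least $i-O(1)$.
\end{definition}

We use three known theorems.

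\begin{theorem}[Chaitin \cite{Chaitin}]\label{chaitin}
Let $\Omega$ be the sum of $2^{-\mathrm{length}}$ over the halting programs of an optimal prefix-free machine. Then $\Omega$ is Martin-L\"of random, and the halting problem is computable from it.
\end{theorem}

\begin{theorem}[Gra\c{c}a, Zhong and Buescu \cite{GZB}]\label{flow}
If a polynomial vector field with rational coefficients has a complete flow, then $(t,z)\mapsto\Phi_t(z)$ is computable.
\end{theorem}

\begin{theorem}[Matiyasevich \cite{Mat74}; see also \cite{JM}]\label{single}
For every recursively enumerable $\cE\subseteq\NN^i$ there are $m\ge i$ and an integer polynomial $P$ such that
\begin{equation}\label{dioph}
P(n_1,\dots,n_m,2^{n_1},\dots,2^{n_m})=0
\end{equation}
has exactly one solution $(n_{i+1},\dots,n_m)\in\NN^{m-i}$ if $(n_1,\dots,n_i)\in\cE$, and has none otherwise.
\end{theorem}

This form follows from the single-fold representation with base two by naming each exponent with a new unknown. We only need sets of triples. Apply the theorem to a universal set of quadruples, whose fourth entry is an index, and replace $P$ by $P^2+(n_4-\text{index})^2$. Thus $m$ and $\deg P$ can be taken independent of $\cE\subseteq\NN^3$, and $P$ can be computed from an index of $\cE$.

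Finally, entropy can be approximated from below. Let $\mathcal K_M=[-M,M]^{2d}$ and put
\[
S^M_\rho(t)=\PP(Z\in\mathcal K_M)\,\Ent([\Phi_tZ]\mid Z\in\mathcal K_M).
\]

\begin{lemma}\label{below}
Suppose that the Hamiltonian flow is complete and computable, and that the $\rho$-probability of a rational box can be computed from the box. Then $S^M_\rho(t)$ is computable, uniformly in $M\in\NN$ and rational $t$, and $S_\rho(t)=\sup_MS_\rho^M(t)$.
\end{lemma}

\begin{proof}
We can compute a finite list of cells covering $\Phi_t(\mathcal K_M)$. Cell boundaries have probability zero, since $\Phi_t$ preserves volume. Hence each $\PP(Z\in\mathcal K_M,[\Phi_tZ]=i)$ is the probability of an effectively open set, and is lower semicomputable. These finitely many numbers have a computable sum, so each is computable, and so is $S_\rho^M(t)$. Concavity gives $S^M_\rho\le S_\rho$. Fatou's lemma gives $\liminf_MS^M_\rho\ge S_\rho$.
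\end{proof}

\section{Time evolution of entropy under a cubic Hamiltonian}

In this section we construct the Hamiltonians of the following two theorems. In both, $d$ is an absolute constant, and a \emph{cubic Hamiltonian} means a polynomial of degree three on $\RR^{2d}$ with integer coefficients and complete flow.

\begin{theorem}\label{growth}
For every limit computable $f:\NN\to\NN$ there is a cubic Hamiltonian with the following property. For every mesh and every nearly Gaussian density $\rho$, in particular for $\gamma$ and $\bar\gamma$, the entropy $S_\rho(t)$ is finite for all real $t$, and
\[
S_\rho(t)\ge I_\rho(t)\ge f(\lfloor t\rfloor)\qquad\text{for all sufficiently large }t.
\]
\end{theorem}

\begin{theorem}\label{value}
Let $f:\{1,2,\dots\}\to[1,\infty]$ be lower semicomputable, with $f(n+1)\ge2f(n)$. From a program for $f$ one can compute a cubic Hamiltonian such that the following hold for every mesh.

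(a) There are $c,C>0$ such that, for all integers $n\ge1$,
\[
cf(n)\le S_\gamma(n)\le Cf(n)+Ce^{Cn^2}.
\]

(b) If $f$ is finite, then $S_\gamma(t)$ is finite for all real $t$. In that case, for every rational $t\ge1$, the number $S_\gamma(t)$ is lower semicomputable and Martin-L\"of random, and the halting problem is computable from it.
\end{theorem}

The idea is as follows. The initial distribution chooses some conserved coordinates $x$ at random. One part of the system tests whether, at time $s$, the point $sx$ encodes a solution of Eq.~(\ref{dioph}). A second part amplifies one coordinate enough to cancel the Gaussian weight $e^{-|x|^2/2}$, unless the test fails. The amplified coordinate controls the rate of a hyperbolic stretching. Every solution then contributes to the entropy, however far out in the tail it lies.

For $l\ge1$ let $o(l)$ be the least odd integer with $\pi o(l)\ge8(l-1)+\frac12$. It is computable, and $\pi o(l)<8l-1$. We start from a recursively enumerable set $\cE\subseteq\NN^3$ in which every triple $(n_1,n_2,n_3)$ has $n_1=o(l)$ for some $l$. We call $l$ the \emph{level} of the triple and $2^{-n_2}$ its \emph{weight}. The set $\cE$ will be chosen at the end. Let $P$ be its polynomial.

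\paragraph{The test functions.}
Put $k=6m+4$ and consider real variables
\[
\eta=(a,b,L,\theta,\nu,\lambda,\omega,s)\in\RR^k,\qquad\theta,\nu\in\RR^{2m},\quad\lambda,\omega\in\RR^m.
\]
Let $T=(T_1,\dots,T_k)$ list, in this order, the functions
\begin{gather*}
\sin a,\qquad(a-3)^2+b^2-1,\qquad e^L-2,\qquad\sin\theta_i\ \ (i\le2m),\qquad a\nu_i-\theta_i\ \ (i\le2m),\\
\lambda_i-L\nu_i\ \ (i\le m),\qquad\omega_i-e^{-\lambda_i}\ \ (i\le m),\qquad s-\theta_1 .
\end{gather*}
For each $(n_1,\dots,n_{2m})\in\ZZ^{2m}$ the map $T$ has two zeros,
\begin{gather*}
a=\pi,\qquad b=\pm\sqrt{1-(\pi-3)^2},\qquad L=\log2,\\
\theta_i=\pi n_i,\qquad\nu_i=n_i,\qquad\lambda_i=n_i\log2,\qquad\omega_i=2^{-n_i},\qquad s=\pi n_1,
\end{gather*}
and it has no others. Define also
\[
T_{k+1}=P(\nu)^2+\sum_{i=1}^m(\nu_{m+i}\omega_i-1)^2,\qquad R(\eta)=2+\|P\|+|\eta|^2,
\]
where $\|P\|$ is the sum of the absolute values of the coefficients of $P$.

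A zero $\eta^*$ of $T$ is \emph{marked} if $T_{k+1}(\eta^*)=0$. This forces $n_{m+i}=2^{n_i}$, hence $n_i\ge0$, and Eq.~(\ref{dioph}). So the marked points correspond two-to-one to the triples of $\cE$, and they inherit levels and weights. A star denotes evaluation at $\eta^*$. Let $\cB(\eta^*)$ be the closed ball of radius $1/(4R^*)$ about a marked point. These balls are disjoint. Since $2^{n_2}=n_{m+2}\le R^*$, on $\cB(\eta^*)$ we have
\begin{equation}\label{ball}
|R-R^*|\le1,\qquad|\omega_2-2^{-n_2}|\le\tfrac14\,2^{-n_2},\qquad|s-s^*|\le\tfrac18 .
\end{equation}

\begin{lemma}\label{geometry}
There is a positive integer $\alpha_0$, independent of $\cE$, with the following properties.

(i) If $|T_j(\eta)|\le R(\eta)^{-\alpha_0}$ for all $j\le k+1$, then $\eta\in\cB(\eta^*)$ for some marked $\eta^*$.

(ii) On each $\cB(\eta^*)$ the map $T$ is one-to-one, and the modulus of its Jacobian lies between two positive absolute constants.

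(iii) If $\eta^*$ is marked, $0<\delta\le(R^*)^{-\alpha_0}$ and $y\in[-\delta,\delta]^k$, then $T(\eta)=y$ has a solution in $\cB(\eta^*)$. It satisfies $|s-s^*|\le3\delta$ and $T_{k+1}(\eta)\le\delta$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $m$ and $\deg P$. They can be absorbed in powers of $R\ge2$.

For $j\le k$, the function $T_j$ involves only the first $j$ coordinates of $\eta$. The diagonal derivatives are $\cos a$, $2b$, $e^L$, $\cos\theta_i$, $a$ and $1$. On the cube of half-side $1/8$ about a zero, each has a fixed sign and is bounded away from $0$ and $\infty$. This gives (ii).

Let $|y|_\infty\le\delta$ with $\delta$ small. The equations $T_j=y_j$ for $a,b,L,\theta$ have a solution within $C\delta$ of the corresponding coordinates of any given zero $\eta^*$. Conversely, every solution is this close to those of some zero. The other equations give $\nu,\lambda,\omega,s$ explicitly. Let $R$ stand for either $R(\eta)$ or $R^*$, and suppose that $\delta R$ is small. We find in turn
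\[
|\nu-\nu^*|\le C\delta R^{1/2},\quad|\lambda-\lambda^*|\le C\delta R^{1/2},\quad|\omega-\omega^*|\le C\delta R,\quad|s-s^*|\le3\delta .
\]
The third bound uses $e^{-\lambda_i}\le|\omega_i|+1$ or $e^{-\lambda_i^*}=\omega_i^*$. Hence $|\eta-\eta^*|\le C\delta R$.

If $\eta^*$ is marked, then $T_{k+1}$ is a sum of squares of polynomials vanishing at $\eta^*$. Thus $T_{k+1}(\eta)\le(R^*)^C\delta^2$, and (iii) follows for large $\alpha_0$.

If $\eta^*$ is an unmarked zero, we claim that $T_{k+1}(\eta^*)\ge1/(4R^*)$. Either $|P(\nu^*)|\ge1$, or $n_{m+i}2^{-n_i}\ne1$ for some $i$. If $n_i\le0$, the latter number is an integer and differs from $1$ by at least $1$. If $n_i>0$, it differs from $1$ by at least $2^{-n_i}$, and by at least $\frac12$ unless $2^{n_i}\le2|n_{m+i}|\le2\sqrt{R^*}$. This proves the claim. Under the hypothesis of (i), the nearby zero has $R^*\le2R(\eta)$ and $T_{k+1}(\eta^*)\le R(\eta)^{C-\alpha_0}$. For large $\alpha_0$ it is therefore marked, and $\eta\in\cB(\eta^*)$.
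\end{proof}

From now on $c,C$ are positive constants that may depend on $P$, the mesh and the initial density, but not on the time or the marked point. We write $\asymp$ for equality up to such constant factors.

Add one variable $\kappa$ and write $X=(\eta,\kappa)$. For an integer $\alpha>\alpha_0$ put
\[
N=R^{2\alpha},\qquad F_0=\kappa-N,\qquad F_j=R^\alpha T_j\quad(1\le j\le k+1).
\]
It is convenient to set $T_0=0$. The next lemma fixes $\alpha$ and shows that linear differential equations generate the $F_j$.

\begin{lemma}\label{matrices}
For a suitable $\alpha$ there are integer vectors $\ell_j,\ell_j'$ and matrices $A_j(X)$, linear in $X$ with integer coefficients, such that $F_j(X)=\ell_j\cdot e^{A_j(X)}\ell_j'$ and
\[
\|A_j(X)^ie^{\vartheta A_j(X)}\|\le C(|\kappa|+N)(1+|T_j|)\qquad(0\le i\le3,\ 0\le\vartheta\le1).
\]
The number $\alpha$ and the sizes of the matrices do not depend on $\cE$.
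\end{lemma}

\begin{proof}
An integer constant, a coordinate $X_i$, the function $\sin X_i$ and the function $e^{\pm X_i}$ have such representations. Use a zero matrix, a nilpotent $2\times2$ matrix, a rotation generator and a $1\times1$ matrix. The operator norm of $e^{\vartheta A}$ is then at most $1$, $1+|X_i|$, $1$ and $\max(1,e^{\pm X_i})$, respectively. A sum of functions is represented by $A\oplus A'$, for which this norm is the larger of the two norms. A product is represented by $A\otimes1+1\otimes A'$, for which the norms multiply. Writing $P$ with all monomials up to its degree, including those with zero coefficient, makes the sizes independent of $\cE$.

For $R$ these rules give $\|e^{\vartheta A}\|\le2R$. For $F_0$ they give $\|e^{\vartheta A_0}\|\le C(|\kappa|+N)$. Since $A_0$ is nilpotent, $e^{\vartheta A_0}$ is a polynomial in $\vartheta$ of bounded degree. Its derivatives $A_0^ie^{\vartheta A_0}$ therefore obey the same bound on $[0,1]$, with a larger constant.

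For $T_j$ the rules give $\|e^{\vartheta A}\|\le R^{C_0}(1+|T_j|)$, with $C_0$ independent of $\cE$. Here we use $e^L\le2+|T_j|$ and $e^{-\lambda_i}\le|\omega_i|+|T_j|$ for the components in which these exponentials occur. For $j\ge1$ the matrix $A_j$ does not involve $\kappa$, so $\|A_j^i\|\le CR^2$. The required norm is thus at most $CR^{\alpha+C_0+2}(1+|T_j|)$. Take $\alpha\ge C_0+2$.
\end{proof}

\paragraph{The Hamiltonian.}
Let $x\in\RR^k$ have one entry for each coordinate of $X$ other than $s$. Denote the entries belonging to $\kappa$ and $\omega_2$ by $K$ and $W$. Let $X(s,x)$ be the point whose $s$-coordinate is $s$ and whose other coordinates are $sx$. We regard functions of $X$ as functions of $(s,x)$ in this way, so that $\kappa=sK$ and $\omega_2=sW$. The matrix $B_j=A_j(X(1,x))$ is affine in $x$, and $A_j(X(s,x))=sB_j$.

Choose $\beta\in\{1,2\}$, and define the integers
\[
r=\tfrac52k+3,\qquad r'=r+2k+4 .
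\]
Let $\dot q=V(q)$ be the following system, in which $0\le j\le k+1$ and the $y_{ji}$ are vectors:
\begin{align*}
&\dot x=0,\qquad\dot g_j=0,\qquad\dot\chi_j=Kg_j,\\
&\dot y_{ji}=B_j(y_{j1}+\dots+y_{ji})+|x|^2\ell_j'\qquad(1\le i\le4),\\
&\dot\psi_j=\ell_j\cdot y_{j4}+\chi_j,\qquad\dot\phi_j=\psi_j,\\
&\dot\xi=\zeta,\qquad\dot\zeta=-\xi+\frac\beta4|x|^2-\frac18\sum_j\Big(\phi_j^2+2\psi_j^2+2\phi_j(\ell_j\cdot y_{j4}+\chi_j)\Big),\\
&\dot u_0=\zeta u_0,\qquad\dot u_1=Wu_0,\qquad\dot u_{i+1}=Ku_i\quad(1\le i\le r),\\
&\dot w=u_{r+1}w .
\end{align*}
The field $8V$ is quadratic with integer coefficients, and its dimension $d$ does not depend on $\cE$. Our Hamiltonian is
\begin{equation}\label{H}
H(q,p)=8\,p\cdot V(q).
\end{equation}
Its flow at time $t$ is the flow of $p\cdot V(q)$ at time $8t$, and below we use the time of the latter flow. The equations can be solved in order, each group being an inhomogeneous linear system in its own variables. The equation for $p$ is linear too. Hence the flow is complete.

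We first solve for $\phi_j$. Put $Y_i(s)=|x|^2s^{i-1}e^{sB_j}\ell_j'/(i-1)!$, so that $\dot Y_{i+1}=B_jY_{i+1}+Y_i$. Since $\dot y_{j,i+1}=B_jy_{j,i+1}+\dot y_{ji}$, the solution with zero initial values is
\[
y_{j1}=\int_0^sY_1,\qquad y_{j2}=Y_2,\qquad y_{j3}=\dot Y_3,\qquad y_{j4}=\ddot Y_4 .
\]
To this we must add the homogeneous solution
\[
\tilde y_j(\tau)=\sum_{i=0}^3\frac1{i!}\big(J^i\otimes(\tau B_j)^ie^{\tau B_j}\big)\,y_j(0),
\]
where $J$ is the $4\times4$ matrix with ones below the diagonal and zeros elsewhere. Integrating twice gives
\begin{equation}\label{phi}
\phi_j(s)=\bar\phi_j+\phi_j(0)+s\psi_j(0)+\frac{s^2}2\chi_j(0)+\frac{s^2\kappa}6g_j+\int_0^s(s-\tau)\,\ell_j\cdot\tilde y_{j4}(\tau)\,d\tau,
\end{equation}
where
\[
\bar\phi_j=\ell_j\cdot Y_4(s)=\tfrac16|x|^2s^3F_j(X(s,x)).
\]

Next let $\Pi=\frac18\sum_j\phi_j^2$. The equation for $\zeta$ says that $\xi+\Pi$ is an oscillator of unit frequency driven by the constant force $\beta|x|^2/4$. Hence $u_0(s)=u_0(0)e^{G(s)}$, where $G(s)=\xi(s)-\xi(0)$ equals
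\begin{equation}\label{G}
\frac\beta4|x|^2(1-\cos s)-\Pi(s)+\Pi(0)\cos s+\dot\Pi(0)\sin s+\xi(0)(\cos s-1)+\zeta(0)\sin s .
\end{equation}
For $1\le i\le r+1$ we then have
\begin{equation}\label{u}
u_i(\tau)=u_0(0)WK^{i-1}\int_0^\tau\frac{(\tau-s)^{i-1}}{(i-1)!}e^{G(s)}\,ds+\sum_{i'=1}^iu_{i'}(0)\frac{(K\tau)^{i-i'}}{(i-i')!}.
\end{equation}
Finally, $w$ and its momentum satisfy
\begin{equation}\label{w}
w(8t)=w(0)e^U,\qquad p_w(8t)=p_w(0)e^{-U},\qquad U=\int_0^{8t}u_{r+1}(\tau)\,d\tau .
\end{equation}

\paragraph{The average amplification.}
Let the initial point $Z$ have density $\gamma_v$, where
\[
(\beta,v)\in\{(1,1),\ (2,\tfrac23),\ (2,\tfrac32)\}.
\]
Let $D(s,x)$ be $\EE[e^{G(s)}\mid x]$ times the Gaussian density of $x$.

\begin{lemma}\label{average}
There are functions $\sigma_j(s,x)\ge2$ such that
\begin{equation}\label{D}
D(s,x)\asymp\exp\Big(\frac\beta4|x|^2(1-\cos s)-\frac{|x|^2}{2v}\Big)\prod_{j=0}^{k+1}\frac1{\sigma_j}\exp\Big(-\frac{\bar\phi_j^2}{2\sigma_j^2}\Big).
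\end{equation}
For $|s|\ge1$ they satisfy
\begin{equation}\label{sigma}
cs^2|\kappa|\le\sigma_j\le Cs^2(|\kappa|+N)(1+|T_j|).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$ and $x$. Averaging over $\xi(0)$ and $\zeta(0)$ in Eq.~(\ref{G}) gives a factor between $1$ and $C$. The variables with different indices $j$ are independent. The $j$th part of $\Pi(0)\cos s+\dot\Pi(0)\sin s$ is
\[
\tfrac18\big(\phi_j(0)^2\cos s+2\phi_j(0)\psi_j(0)\sin s\big),
\]
and its modulus is at most $\frac14(\phi_j(0)^2+\psi_j(0)^2)$. Since $1/(2v)\ge\frac13$, we can absorb it in the Gaussian law of $(\phi_j(0),\psi_j(0))$. This produces a factor $\asymp1$ and a new centered Gaussian law whose covariance is bounded uniformly in $s$.

Under the new law, Eq.~(\ref{phi}) shows that $\phi_j(s)$ is Gaussian with mean $\bar\phi_j$. Let $\sigma_j^2$ be $4$ plus its variance. The average of $e^{-\phi_j(s)^2/8}$ is then exactly $(2/\sigma_j)\exp(-\bar\phi_j^2/2\sigma_j^2)$. This proves Eq.~(\ref{D}). The lower bound in Eq.~(\ref{sigma}) comes from the independent term $s^2\kappa g_j/6$. The upper bound follows from Lemma~\ref{matrices}, because $\tau B_j=(\tau/s)A_j(X(s,x))$.
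\end{proof}

For a marked point define the bounded set
\[
\cD(\eta^*)=\big\{(s,x):\ \eta\in\cB(\eta^*),\ \ |T_j|\le1\ (j\le k+1),\ \ N/2\le\kappa\le2N\big\}.
\]
These sets are disjoint. If $\eta^*$ has level $l$, then $8(l-1)<s<8l-\frac12$ on $\cD(\eta^*)$, and $s^*\asymp l$. Put $\Psi(x)=1+|W|(1+|K|)^r$. The next lemma is the central estimate.

\begin{lemma}\label{key}
(a) For $t\ge1$, the integral of $\Psi D$ over the part of $\{|s|\le t\}$ outside all the sets $\cD(\eta^*)$ is at most $Ct$.

(b) For a marked point of level $l$ and weight $2^{-n_2}$,
\[
c\,2^{-n_2}l^{-r'}\le\int_{\cD(\eta^*)}|W||K|^rD\,ds\,dx\le\int_{\cD(\eta^*)}\Psi D\,ds\,dx<\infty .
\]

(c) If $(\beta,v)=(1,1)$, the last integral is at most $C\,2^{-n_2}l^{-r'}$.
\end{lemma}

\begin{proof}
(a) If $|s|\le1$, then $\beta(1-\cos s)/4<\frac14$, so $D\le Ce^{-|x|^2/12}$. Now let $|s|\ge1$. By Eq.~(\ref{sigma}),
\[
\frac{|\bar\phi_j|}{\sigma_j}\ge\frac{c\,|x|^2|s|\,|F_j|}{(|\kappa|+N)(1+|T_j|)} .
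\]
If $\kappa\notin[N/2,2N]$, then $|F_0|\ge(|\kappa|+N)/3$, so $|\bar\phi_0|/\sigma_0\ge c|x|^2$. If $\kappa\in[N/2,2N]$, then $N/2\le|s||x|\le3N$. Outside the sets $\cD(\eta^*)$, Lemma~\ref{geometry}(i) then gives a $j$ with $|T_j|>R^{-\alpha_0}$. For this $j$,
\[
|\bar\phi_j|/\sigma_j\ge c|x|R^{\alpha-\alpha_0}\ge c|x|R\ge c|x|^{1+1/(2\alpha)} .
\]
In both cases $D\le C\exp(|x|^2-c|x|^{2+1/\alpha})$. So the integral over $x$ is bounded uniformly in $s$, which proves (a).

(b) and (c). Finiteness holds because $\Psi D$ is bounded on the bounded set $\cD(\eta^*)$. On this set Eqs.~(\ref{ball}) and (\ref{sigma}) give
\[
s\asymp s^*,\qquad N\asymp N^*,\qquad|x|\asymp K\asymp\frac{N^*}{s^*},\qquad W\asymp\frac{2^{-n_2}}{s^*},\qquad\sigma_j\asymp(s^*)^2N^* .
\]
Since $(s^*)^2\le R^*$ and $2^{n_2}\le R^*$, we have $K\ge c$ and $WK\ge c$. Hence $\Psi\asymp WK^r$. Set $\delta_0=s^*/N^*$ and $\delta=s^*/(N^*)^{3/2}$. Then
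\[
|\bar\phi_0|/\sigma_0\asymp|F_0|/\delta_0,\qquad|\bar\phi_j|/\sigma_j\asymp|T_j|/\delta\quad(1\le j\le k+1).
\]
We have $ds\,dx=s^{-k}\,d\eta\,d\kappa$. By Lemma~\ref{geometry}(ii) we may pass from $(\eta,\kappa)$ to the coordinates $(T_1,\dots,T_k,F_0)$, with Jacobian $\asymp1$. Both bounds will be constant multiples of
\begin{equation}\label{count}
(s^*)^{-k}\cdot\frac{2^{-n_2}}{s^*}\Big(\frac{N^*}{s^*}\Big)^r\cdot\big((s^*)^2N^*\big)^{-k-2}\cdot\delta_0\,\delta^k=2^{-n_2}(s^*)^{-r'} .
\end{equation}
The powers of $N^*$ cancel by the choice of $r$, so the size of the solution has dropped out.

If $(\beta,v)=(1,1)$, the first exponential in Eq.~(\ref{D}) is $\exp(-|x|^2(1+\cos s)/4)\le1$. Bound the exponential with $j=k+1$ by $1$, and integrate the remaining Gaussians over all values of $T_1,\dots,T_k,F_0$. They give at most $C\delta_0\delta^k$, and (c) follows from Eq.~(\ref{count}).

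For the lower bound, integrate only over the box $|F_0|\le\delta_0$, $|T_j|\le\delta$ $(j\le k)$. We have $\delta_0\le1$ and $\delta\le(R^*)^{-\alpha_0}$. By Lemma~\ref{geometry}(iii), the whole box is attained inside $\cD(\eta^*)$, and on it $T_{k+1}\le\delta$ and $|s-s^*|\le3\delta$. So all the ratios $|\bar\phi_j|/\sigma_j$ are bounded there. It remains to bound the first exponential in Eq.~(\ref{D}) from below. Since $n_1$ is odd, $\cos s^*=-1$. For $\beta=2$ the exponent is nonnegative, because $\cos s<-\frac12$. For $\beta=1$ it is at least
\[
-|x|^2(s-s^*)^2/8\ge-C/N^*.
\]
Equation~(\ref{count}) now gives (b).
\end{proof}

\paragraph{From amplification to entropy.}

\begin{lemma}\label{transfer}
(a) Let $t\ge l$, and let $O\subseteq\RR^k$ be a Borel set of positive measure. Then
\[
\PP(x\in O)\,\Ent([\Phi_tZ]\mid x\in O)\ge c\,l^{-r'}\sum2^{-n_2},
\]
where the sum runs over the marked points of level $l$ with $\cD(\eta^*)\subseteq\RR\times O$.

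(b) For every integer $n\ge1$ and $|t|\le n$,
\[
\EE\log(1+|\Phi_tZ|)\le Ce^{Cn^2}+C\sum_{l=1}^n(n-l+1)^{r+1}\sum_{\eta^*\text{ of level }l}\ \int_{\cD(\eta^*)}\Psi D\,ds\,dx .
\]
\end{lemma}

\begin{proof}
(a) Condition on all initial coordinates except $w(0)$ and $p_w(0)$. This fixes $x$ and $U$. By Eq.~(\ref{w}), one of $w(8t)$ and $p_w(8t)$ is a centered Gaussian of variance $ve^{2|U|}$. Its cell index has entropy at least $|U|-\log h$, by Lemma~\ref{entropy}(b). It also has entropy at least $\log2$, since the cell determines the sign. So its entropy is at least $c|U|$. By concavity, the left side of (a) is at least $c\,\EE[|U|\mathbf 1_{x\in O}]$.

By Eq.~(\ref{u}), $U$ is an affine function of $u_0(0)$, which is symmetric and independent of the other initial coordinates. Dropping the constant term therefore cannot increase the average of $|U|$ over $u_0(0)$. Thus
\[
\EE[|U|\mathbf 1_{x\in O}]\ge c\int_0^{8t}\!\!\int_O(8t-s)^{r+1}|W||K|^rD\,dx\,ds .
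\]
On the sets $\cD(\eta^*)$ of level $l$ we have $8t-s\ge\frac12$. Apply Lemma~\ref{key}(b).

(b) Let $\hat q,\hat p$ be the coordinates other than $w,p_w$. The vector $\hat q$ obeys a closed quadratic system, and $wp_w$ is conserved. Hamilton's equations give
\[
|\dot{\hat q}|\le C(1+|\hat q|)^2,\qquad|\dot{\hat p}|\le C(1+|\hat q|)|\hat p|+|w(0)p_w(0)| .
\]
By Gronwall's inequality and Eq.~(\ref{w}),
\[
\log(1+|\Phi_tZ|)\le C\log(2+|Z|)+C\Big|\int_0^{8t}(1+|\hat q(s)|)\,ds\Big| .
\]
The coordinates of $\hat q(s)$ other than the $u_i$ are bounded by $C(1+|Z|)^4e^{C|s|(1+|x|)}$, since $\|B_j\|\le C(1+|x|)$. The Gaussian average of this bound is at most $Ce^{Cs^2}$. By Eq.~(\ref{u}), the $u_i$ contribute on average at most a polynomial in $n$ plus
\[
C\Big|\int_0^{8t}\!\!\int(1+|8t-s|)^{r+1}\Psi D\,dx\,ds\Big| .
\]
By Lemma~\ref{key}(a), the part outside the sets $\cD(\eta^*)$ is bounded by a polynomial in $n$. A set $\cD(\eta^*)$ can meet the range of integration only if its level $l$ is at most $n$, and there $0\le8t-s\le8(n-l+1)$.
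\end{proof}

It remains to choose $\beta$ and $\cE$. Note that $r'$ does not depend on $\cE$, so we may use it in defining $\cE$.

\begin{proof}[Proof of Theorem~\ref{growth}]
Choose a lower semicomputable $g:\NN\to\NN$ with $g(l)\ge l(1+f(l))$. Take $\beta=2$ and
\[
\cE=\{(o(l),0,i):\ l\ge1,\ 0\le i<l^{r'}g(l)\}.
\]
This set is recursively enumerable, and each level is finite. Lemmas~\ref{key}(b) and \ref{transfer}(b) show that $\log(1+|\Phi_tz|)$ is integrable against $\gamma_{3/2}$ for every $t$. It is then integrable against $\rho\le C\gamma_{3/2}$, so $S_\rho(t)$ is finite by Lemma~\ref{entropy}(a).

Since $\rho\ge c\,\gamma_{2/3}$, the density $\rho$ is a mixture with $\gamma_{2/3}$ as one component. Concavity and Lemma~\ref{transfer}(a), with $O=\RR^k$ and $l=\lfloor t\rfloor$, give $S_\rho(t)\ge c\,g(\lfloor t\rfloor)$ for $t\ge1$. Equation~(\ref{SI}) completes the proof.
\end{proof}

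\begin{proof}[Proof of Theorem~\ref{value}]
Take $\beta=1$. Write $l^{r'}f(l)$ as the supremum of a computable nondecreasing sequence of dyadic rationals starting at $0$, and split each increment into finitely many terms $2^{-i}$ with $i\in\NN$. For each term enumerate a triple $(o(l),i,n_3)$ into $\cE$, with a new odd number $n_3$. In addition, for each halting program of the machine in Theorem~\ref{chaitin}, enumerate a triple of level $1$ whose second entry is the length of the program and whose third entry is twice its code. The total weight of level $l$ is $l^{r'}f(l)$ for $l\ge2$, and it is $f(1)+\Omega\le2f(1)$ for $l=1$.

Lemma~\ref{transfer}(a) gives $S_\gamma(n)\ge cf(n)$. For $|t|\le n$, Lemmas~\ref{entropy}(a), \ref{key}(c) and \ref{transfer}(b) give
\[
S_\gamma(t)\le Ce^{Cn^2}+C\sum_{l\le n}(n-l+1)^{r+1}f(l)\le Ce^{Cn^2}+Cf(n),
\]
because $f(l)\le2^{l-n}f(n)$. This proves (a) and the finiteness in (b).

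Now let $f$ be finite and $t\ge1$ rational. By Theorem~\ref{flow} and Lemma~\ref{below}, $S_\gamma(t)$ is the supremum of the computable sequence $S_\gamma^M(t)$. Let $\Omega_M$ be the part of the sum $\Omega$ that comes from programs whose marked points have $n_1,\dots,n_{2m}<8M$. It is a rational number that can be computed by a finite search.

On a set $\cD(\eta^*)$ of level $1$ we have $s<4$ and $\kappa\ge N/2\ge R\ge R^*/2$, so $K>\max_in_i/8$. Hence every halting program omitted from $\Omega_M$ has its sets $\cD(\eta^*)$ inside $\{K>M\}$. The event $K>M$ is disjoint from the event $Z\in\mathcal K_M$. Concavity and Lemma~\ref{transfer}(a) give
\begin{equation}\label{solovay}
S_\gamma(t)-S_\gamma^M(t)\ge\PP(K>M)\,\Ent([\Phi_tZ]\mid K>M)\ge c\,(\Omega-\Omega_M),
\end{equation}
with $c$ independent of $M$.

Given the integer part and the first $i$ binary digits of $S_\gamma(t)$, we can search for an $M$ with $S_\gamma(t)-S^M_\gamma(t)\le2^{2-i}$. By Eq.~(\ref{solovay}), $\Omega_M$ is then within $C2^{-i}$ of $\Omega$. So $\Omega$ is computable from $S_\gamma(t)$. Moreover, the first $i$ digits of $\Omega$ can be recovered from the first $i$ digits of $S_\gamma(t)$ and a bounded number of further bits. By Theorem~\ref{chaitin}, the digits of $S_\gamma(t)$ have complexity at least $i-O(1)$, and $S_\gamma(t)$ computes the halting problem.
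\end{proof}

Two choices of $f$ are worth noting. For $f(n)=2^n$, the entropy has the recursive bound $Ce^{Ct^2}$, yet none of its values at rational $t\ge1$ is computable. For $f(n)=2^n(1+|A|)$, where $A$ is a recursively enumerable set, $S_\gamma(1)$ is finite exactly when $A$ is finite. Deciding whether a cubic Hamiltonian has finite entropy at time $1$ is therefore $\Sigma_2^0$-hard. It cannot be done even with an oracle for the halting problem.

\section{Growth rate, degree and dimension}

We first show that the range of growth in Theorem~\ref{growth} cannot be enlarged, and that the degree in Theorems~\ref{growth} and \ref{value} cannot be lowered.

\begin{theorem}\label{optimal}
(a) Under the hypotheses of Lemma~\ref{below}, if $S_\rho(n)$ is finite for all $n\in\NN$, then $S_\rho(n)$ and $I_\rho(n)$ are bounded by a limit computable function.

(b) Let $H$ be a polynomial of degree at most two with rational coefficients. Then $S_\rho(t)\le C(1+|t|)$ for every nearly Gaussian $\rho$, and $S_\gamma(t)$ is computable for every rational $t$.
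\end{theorem}

\begin{proof}
(a) By Lemma~\ref{below}, the set of pairs $(n,i)$ with $S_\rho(n)>i$ is recursively enumerable. So $\lceil S_\rho(n)\rceil$ is computable from the halting problem.

(b) The flow is affine, and $|\Phi_tz|\le e^{C|t|}(1+|z|)$. Lemma~\ref{entropy}(a) gives the linear bound. Conditioning on whether $Z\in\mathcal K_M$ and using the same lemma, we get
\[
0\le S_\gamma(t)-S^M_\gamma(t)\le\Ent(\mathbf 1_{Z\in\mathcal K_M})+C\,\EE\big[(1+|t|+|Z|)\mathbf 1_{Z\notin\mathcal K_M}\big].
\]
The right side tends to zero effectively as $M\to\infty$.
\end{proof}

If we allow smooth computable Hamiltonians, as in \cite{Kim}, the three degrees of freedom used there can be reduced to one.

\begin{theorem}\label{plane}
For every limit computable $f:\NN\to\NN$ there is a $C^\infty$ Hamiltonian on $\RR^2$, computable together with all its derivatives and with complete flow, that has the following property. For every mesh and for $\rho\in\{\gamma,\bar\gamma\}$, the entropy $S_\rho(t)$ is finite for all real $t$, and $I_\rho(t)\ge f(\lfloor t\rfloor)$ for all sufficiently large $t$.
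\end{theorem}

\begin{proof}
Choose a lower semicomputable $g:\NN\to\NN$ with $g(n)>n+f(2n)+f(2n+1)$. Let $n_1,n_2,\dots$ be a computable sequence in which each $n$ occurs exactly $g(n)$ times. Then $n_j\to\infty$. Let $\Theta$ be a smooth nondecreasing function, computable with all its derivatives, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\cT(y)$ be the probability that a standard Gaussian exceeds $y$. Put $\tau_0=0$, $\tau_j=\tau_{j-1}+n_j+1$, and
\[
\Lambda(\tau)=\sum_{j\ge1}\frac{\Theta(\tau-\tau_j)}{\cT(b_j)},\qquad Q(\tau)=\int_0^\tau e^{\Lambda},\qquad b_j=Q(\tau_j-n_j).
\]
This is an effective recursion, since $b_j$ depends only on $b_1,\dots,b_{j-1}$. The sum is locally finite, $Q'\ge1$, and $b_j\ge j$. Take $H=p\,Q'(Q^{-1}(q))$. With $\tau=Q^{-1}(q(0))$, the solution is
\[
q(t)=Q(\tau+t),\qquad p(t)=p(0)\,e^{\Lambda(\tau)-\Lambda(\tau+t)} .
\]

Since $Q'\ge1$, for both densities we have
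\[
\cT(Q(y+h))\le\PP(\tau\ge y)\le\cT(Q(y-h)).
\]
Consider the $j$th term in the series for $\EE\Lambda(\tau+t)$. If $n_j\le t-h-1$, it is at least $1$. If $n_j\ge t+h+1$, it is at most $\cT(b_j+1)/\cT(b_j)\le e^{-j}$. So $\EE\Lambda(\tau+t)$ is finite for every $t$, and it is at least $g(\lfloor t/2\rfloor)$ for large $t$.

The solution satisfies $\log(1+|\Phi_tZ|)\le\log(1+2|Z|+|t|)+\Lambda(\tau+|t|)$. Hence $S_\rho(t)$ is finite by Lemma~\ref{entropy}(a). By a change of variables, the differential entropy of $q(t)$ exceeds that of $q(0)$ by $\EE\Lambda(\tau+t)-\EE\Lambda(\tau)$. Lemma~\ref{entropy}(b) and Eq.~(\ref{SI}) give $I_\rho(t)\ge g(\lfloor t/2\rfloor)-C\ge f(\lfloor t\rfloor)$ for large $t$.
\end{proof}

\section{Summary}

Nonrecursive growth of entropy needs neither an infinite description of the Hamiltonian nor a specially prepared ensemble. A cubic polynomial with integer coefficients and complete flow, acting on the standard Gaussian, can make the entropy and the information capacity finite at all times and eventually larger than any given limit computable function. Another such polynomial makes the entropy at each rational time $t\ge1$ a Martin-L\"of random number. Degree two allows neither effect.

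Both effects come from the far tails of the distribution. The second relies on an exact cancellation of the Gaussian weight, and we have proved it for $\gamma$ but not for $\bar\gamma$. We have not estimated the least dimension of a cubic example, and we do not know whether a polynomial example of the form $|p|^2/2$ plus a potential exists.

\end{document}
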